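# The Price of Query-Independent Token Ranking: Pruning Needs Quadratically Many Tokens, Random Merging Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A video retrieval system can reuse its KV cache if it ranks the tokens of each frame once and lets every query choose only how long a prefix to read. We determine what this restriction costs. We measure relevance-weighted reconstruction error and compare against the best $k$ tokens that could be synthesized with full knowledge of the query. If each list entry may merge at most $s$ tokens of its frame, then $\Theta\big(\frac{k}{\varepsilon}\lceil k/s\rceil\big)$ tokens are necessary and sufficient to reproduce this optimum within a factor $1+\varepsilon$. Every ranking therefore needs $\Omega(k^2/\varepsilon)$ tokens in the worst case, even if it is randomized and tailored to the video. Randomly merged tokens need only $O(k/\varepsilon)$, which matches query-aware pruning. On some videos with $n$ tokens, every ranking must read $(1/2-o(1))n$ tokens, while $n^{1/2+o(1)}$ merged tokens suffice. We also show that deterministic merging remains quadratic, and we give tight bounds for conversations of unlimited length.

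## 1. Introduction

Vision-language models (VLMs) cannot afford to read every token of a long video. Retrieval-augmented generation (RAG) narrows the input to the frames that are relevant to a query, and token compression shortens each of those frames.

Barik, Lai, and Yan [1] recently joined these two steps. They rank the tokens of each frame offline, and they answer a query by dividing a shared budget among prefixes of the rankings. Because the rankings ignore the query, a later turn prefills only the missing part of each prefix. Their solver provably optimizes a fitted model of relevance, token value, and redundancy. This leaves open whether the design itself loses anything: how does the best allocation over fixed rankings compare with the best tokens for the query?

Our key insight is that *redundancy across frames defeats a fixed ranking, but not a fixed list of random mixtures*. Which token of a frame is new depends on which other frames were retrieved. A ranking must guess that token in advance, and a wrong guess forces the VLM to read the same background again. A random mixture contains some of the new token in every context. Turning this observation into tight bounds raises three challenges.

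**Building an index for unknown contexts.** A stored token must help whatever has already been read. We show that a signed sum of $k$ suitably sampled tokens does so, and that it can be stored in $\lceil k/s\rceil$ entries (Sec. 3.2).

**Allocating without overhead.** Reading every retrieved frame is too expensive, and sampling frames independently can lose a logarithmic factor. We use an adaptive form of water-filling whose progress per step does not depend on the size or conditioning of the video (Sec. 3.3). The same sampling step handles conversations (Sec. 3.4).

**Ruling out all rankings.** A ranking may inspect the whole video, so one video must be hard for all rankings at once. We construct videos in which each token is the only new token of its frame for some query (Sec. 4).

| Source of tokens | Worst-case number of tokens | Reference |
|---|---|---|
| Query-aware pruning | $\Theta(k/\varepsilon)$ | [7, 8] |
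| Best query-independent ranking | $\Theta(k^2/\varepsilon)$ | Theorem 1 |
| Best index with $s$ tokens per entry | $\Theta\big(\frac k\varepsilon\lceil k/s\rceil\big)$ | Theorem 1 |
| Same, over a conversation with dynamic range $\kappa\ge16k^2$ | $\Theta\big(\frac k\varepsilon\lceil k/s\rceil\log\frac\kappa\varepsilon\big)$ | Theorem 2 |
| Best deterministic index, any $s$, any fixed factor $C\ge3$ | $\Theta(k^2)$ | Theorem 4 |

*Table 1. Tokens needed to compete with $k$ ideal tokens.*

Our contributions are as follows:

- We determine the price of query independence up to an absolute constant, for all $k$, $\varepsilon$, and $s$.
- We give an index and an allocator that attain this price, for single queries and for conversations.
- We show that reaching a linear token count requires both wide merging and randomness.

## 2. Related Work

**Token compression for video understanding.** Pruning keeps a subset of the tokens [2, 3], whereas merging replaces groups of tokens by averages [4]. Recent studies compare the two empirically [5, 6]. We take from [1] the combination of offline lists, query-dependent prefix lengths, and an append-only cache. To our knowledge, its cost relative to query-aware selection has not been analyzed.

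**Column selection and local sketching.** When the query is known, our problem is column subset selection, for which $\Theta(k/\varepsilon)$ columns are necessary and sufficient [7, 8]. The closest upper bounds concern sketches that mix vectors only within blocks. Srinivasa et al. [9] match dense sketches for matrix products and ridge regression under an incoherence condition. Ghadiri et al. [10] use block leverage scores to obtain distributed protocols that are near-linear in $k$, up to logarithmic factors. Both mix arbitrarily many vectors of a block. Our bound has no incoherence condition or logarithmic factor, and it is tight for every $s$. The communication lower bounds of [11] require every machine to learn the output, so they do not apply here.

Our upper bound builds on several known ideas. These are adaptive sampling [7], leverage-based sparse sketches [12], ridge leverage scores [13], the barrier method [14] and its randomized form [15], and log-determinant potentials for online selection [16]. Its noiseless case is essentially random linear network coding [17].

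**Lower bounds for precomputed summaries.** Hiding a useful element among shared ones is a familiar obstacle for composable coresets [18]. Graphs made of large induced matchings have been used in communication complexity [19] and coded caching [20]. We apply these ideas to an index that sees all the data and an allocator that can read any list to any depth. Our short hard videos use the graphs of Alon, Moitra, and Sudakov [21].

## 3. Method

This section defines the problem, constructs the index, and describes the allocator. All proofs are in Appendix A.

### 3.1 Problem Formulation

A *video* consists of finitely many frames. Frame $i$ is a matrix $X_i$ whose columns, the *tokens*, lie in $\mathbb R^d$, and we write $A_i=X_iX_i^\top$. A *query* assigns a relevance $r_i\ge0$ to each frame, and it *retrieves* the frames with $r_i>0$. Let $A=\sum_i r_iA_i$.

If the tokens given to the VLM span a subspace $U$, their *loss* is

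$$L(U)=\sum_i r_i\|\Pi_UX_i\|_F^2=\operatorname{tr}(A\Pi_U),$$

where $\Pi_U$ is the orthogonal projector onto $U^\perp$.

This loss has a statistical meaning. Suppose that a token $x$ reports $\langle x,\xi\rangle$ about a scene $\xi\sim N(0,I)$. Then $L(U)$ is the least weighted mean squared error with which any decoder can recover the reports of the retrieved frames. The loss also exhibits both effects modeled in [1]. A repeated token adds nothing. Moreover, for orthonormal $e_j$, any $b$ tokens of the form $e_0+\sqrt\tau e_j$ explain exactly a fraction $b/(b+\tau)$ of the variance of $\langle e_0,\xi\rangle$. This is the token value function fitted there.

The best $k$ tokens that can be formed from $U$ have loss

$$L^{(k)}(U)=\min\{L(W):W\subseteq U,\ \dim W\le k\}\ \ge\ L(U).$$

Our benchmark is $\mathrm{OPT}=L^{(k)}(\mathbb R^d)$, the sum of all but the $k$ largest eigenvalues of $A$. No $k$ tokens do better, even if they are merged across frames after the query is known.

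An *index with fan-in $s$* stores one list per frame. Each entry is a linear combination of at most $s$ tokens of that frame, so a ranking is an index with $s=1$. The index may be random and may depend on the entire video, but not on the query.

An *allocation* $\mathbf b$ reads the first $b_i$ entries of each retrieved frame $i$. It costs $|\mathbf b|=\sum_i b_i$ tokens, and we denote their span by $U(\mathbf b)$. The quantity of interest is

$$B^\star(k,\varepsilon,s)=\sup_{\text{video}}\ \inf_{\text{index}}\ \sup_{\text{query}}\ \mathbb E\,\min\big\{|\mathbf b|:\ L^{(k)}(U(\mathbf b))\le(1+\varepsilon)\mathrm{OPT}\big\}.$$

**Theorem 1.** *For all integers $k,s\ge1$ and all $0<\varepsilon\le1$,*

$$\frac1{512}\cdot\frac k\varepsilon\Big\lceil\frac ks\Big\rceil\ \le\ B^\star(k,\varepsilon,s)\ \le\ 82\cdot\frac k\varepsilon\Big\lceil\frac ks\Big\rceil .$$

The lower bound holds for an allocator that sees the entire index and has unlimited computation. The upper bound uses an index that treats each frame separately and does not depend on $\varepsilon$.

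### 3.2 Constructing the Index

**Probes.** Fix a nonzero frame $i$ with tokens $x_j$. Let $\lambda_i$ be the sum of all but the $k$ largest eigenvalues of $A_i$, and define

$$\ell_j=x_j^\top(A_i+\lambda_iI)^{+}x_j,\qquad \sigma=\sum_j\ell_j .$$

Draw $J$ with $\Pr[J=j]=\ell_j/\sigma$, and let $z=\pm\sqrt{\sigma/\ell_J}\,x_J$ with an independent uniform sign. A *probe* is

$$y=\frac{z_1+\dots+z_k}{\sqrt k},$$

where $z_1,\dots,z_k$ are independent copies of $z$.

We store a probe as $\lceil k/s\rceil$ consecutive entries, each of which sums at most $s$ of its terms. The list of a frame is a sequence of independent probes, drawn independently across frames. The analysis treats this list as infinite. Entries spanned by their predecessors can be omitted, so the stored list is never longer than the frame.

**Discounted relevance.** Let $0\preceq G\preceq I$ be a matrix that measures what is still missing. We discount the relevance of frame $i$ to

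$$\tilde r_i=r_i\big(4\operatorname{tr}(A_iG)+2\lambda_i\big).\tag{1}$$

All our guarantees for this index follow from one inequality.

**Lemma 1 (Value of one probe).** *Let $0\preceq G\preceq I$ with $\operatorname{tr}(AG)>0$, and let $M\succeq0$ satisfy $\ker G\subseteq\ker M$. Choose a frame with probability proportional to $\tilde r_i$, and let $y$ be a fresh probe of that frame. With the convention $0/0=0$,*

$$\mathbb E\,\frac{y^\top My}{y^\top Gy}\ \ge\ \frac{\operatorname{tr}(AM)}{4\operatorname{tr}(AG)+2\,\mathrm{OPT}} .$$

The sampling rule does not involve $M$. It therefore makes progress even on potentials that the allocator cannot compute.

**Two variants.** If the fan-in is unrestricted, a probe can simply be the sum of all tokens of the frame with independent random signs. This *random-sign index* needs one entry per probe and satisfies Lemma 1 for all $k$ at once. If entries must be weighted averages, splitting each entry by the signs of its coefficients at most doubles the cost.

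### 3.3 Efficient Token Allocation

**Water level.** Let $U$ be the span of the probes read so far, and let $\rho_1\ge\rho_2\ge\cdots$ be the eigenvalues of the residual $R=\Pi_UA\Pi_U$. For $\alpha\ge0$, define

$$G(U,\alpha)=\Pi_U(I+\alpha R)^{-1},\qquad \Phi(U,\alpha)=\operatorname{tr}\big(AG(U,\alpha)\big)=\sum_j\frac{\rho_j}{1+\alpha\rho_j}.\tag{2}$$

Thus $\Phi$ is the loss with each direction softly capped at the water level $1/\alpha$, and $\Phi(U,0)=L(U)$. The cap prevents a few dominant directions from attracting the whole budget. Since $\Phi$ is continuous and nonincreasing in $\alpha$, the level can be found by bisection.

**Algorithm 1: Adaptive Water-Filling**

1. Set $U\leftarrow\{0\}$ and $\mathbf b\leftarrow\mathbf 0$.
2. While $L^{(k)}(U)>(1+\varepsilon)\mathrm{OPT}$:
   - Find the least $\alpha\ge0$ with $\Phi(U,\alpha)\le2\,\mathrm{OPT}$. If $\mathrm{OPT}=0$, use $\alpha=0$.
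   - Compute $\tilde r_i$ from (1) with $G=G(U,\alpha)$.
   - Choose a frame $i$ with probability proportional to $\tilde r_i$, and read its next probe $y$.
   - Set $b_i\leftarrow b_i+\lceil k/s\rceil$ and $U\leftarrow U+\operatorname{span}(y)$.
3. Return $\mathbf b$.

**Proposition 1.** *For every video and query, Algorithm 1 reads at most $82k/\varepsilon$ probes in expectation. If $\mathrm{OPT}=0$, it reads at most $4k$ in expectation.*

Since $U\subseteq U(\mathbf b)$, the output always meets the accuracy target. Proposition 1 therefore gives the upper bound of Theorem 1.

### 3.4 Extending to Multi-Turn Conversations

At turn $t$, the allocator receives a query with matrix $A^{(t)}$ and loss $L_t$, together with a tolerance $\delta_t>0$. It may extend the prefix of any frame retrieved so far, and the cached tokens must reach $L_t\le(1+\varepsilon)\delta_t$. As in [1], each token is paid for once.

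We call a conversation *$(k,\kappa)$-feasible* if one subspace $V$ of dimension at most $k$ satisfies

$$L_t(V)\le\delta_t\quad\text{and}\quad\operatorname{tr}A^{(t)}\le\kappa\,\delta_t\qquad\text{for all }t.$$

In other words, $k$ ideal tokens would serve every turn, and $\kappa$ bounds the dynamic range. The subspace $V$ is unknown to the allocator and is fixed before the index is drawn. Subject to this, queries may depend on all tokens read earlier.

**Theorem 2.** *Let $k,s\ge1$ and $0<\varepsilon\le1$. With the index of Sec. 3.2, an online allocator serves every $(k,\kappa)$-feasible conversation at an expected total cost of at most*

$$24\cdot\frac k\varepsilon\Big\lceil\frac ks\Big\rceil\ln\Big(1+\frac{2\kappa}{\varepsilon}\Big).$$

*For $\kappa\ge16k^2$, there is a video on which no index with fan-in $s$ improves this bound by more than an absolute constant.*

The allocator repeats the sampling step of Algorithm 1 with $\alpha=0$ until the current tolerance is met. Its total cost does not grow with the number of turns.

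## 4. Evaluation

We evaluate competing designs through worst-case bounds. We report no experiments.

### 4.1 Main Results

**Rankings fail on short videos and at any accuracy.** The next result applies to the plain loss $L$ and to every finite approximation factor.

**Theorem 3.** *Fix $C\ge1$, and require only $L(U(\mathbf b))\le C\cdot\mathrm{OPT}$.*

*(a) For every $k\ge2$, there is a video on which every index with fan-in $s$ needs at least $\lfloor k/2\rfloor^2/(2s)$ tokens in expectation for some query.*

*(b) For infinitely many $N$, there is a video with $N$ frames, $n=(1-o(1))N^2$ tokens, and rank $k=N^{1+o(1)}$ on which every index with fan-in $s$ needs at least $(1/2-o(1))\,n/s$ tokens in expectation for some query. On the same video, the random-sign index reaches zero loss with $n^{1/2+o(1)}$ expected tokens for every query.*

Together with Proposition 1 and the trivial lower bound $k$, part (a) shows that constant-factor approximation in the plain loss also takes $\Theta(k\lceil k/s\rceil)$ tokens. In these videos, distinct token vectors report independent variables. The lower bounds therefore persist when an entry is any nonlinear function of $s$ reports.

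**Deterministic merging does not help in the worst case.** Nested pooling pyramids and per-frame principal components have a large fan-in, but they are deterministic.

**Theorem 4.** *For every $k\ge1$ and $C\ge1$, there is a video on which every deterministic index, of any fan-in, needs at least $k^2/4$ tokens to reach $L(U(\mathbf b))\le C\cdot\mathrm{OPT}$ for some query. Conversely, every video has a deterministic ranking with which $O(k^2)$ tokens reach $C=3$ for all queries.*

The hard video in Theorem 4 is very long, and the query is chosen after the index. The theorem therefore does not argue against fixing a random seed in practice.

**Reading unretrieved frames does not restore linearity.** Suppose that each list is computed from its own frame alone, as in [1]. Then we can delete the unretrieved frames from the hard video, and the lower bound of Theorem 1 holds even though all frames are retrieved. For rankings that see the whole video, we have a weaker bound.

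**Proposition 2.** *Let the allocator read prefixes of all frames, retrieved or not. For every $k\ge2$, there is a video on which every ranking needs $\Omega(k^{3/2})$ tokens in expectation for some query, for any finite approximation factor.*

## 5. Conclusion

Query-independent lists can be as token-efficient as query-aware pruning, up to a constant, if their entries are wide random mixtures. Limiting each entry to $s$ tokens multiplies the worst-case cost by $\Theta(\lceil k/s\rceil)$, and no allocation rule removes this factor.

These results concern relative reconstruction error. The gap arises when small new details sit on a repeated background, and whether trained VLMs can exploit random mixtures is an empirical question. Two mathematical questions also remain: the sharp dependence on $\varepsilon$ for the plain loss $L$ when $s<k$, and the right exponent in Proposition 2.

## LLM Usage Statement

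This paper, including its proofs, was produced by a language model.

## Appendix A. Derivations and Proofs

Vectors written $e$ with distinct subscripts are orthonormal. We abbreviate $\Pi_U$ to $\Pi$.

### A.1 Hardness of Query-Independent Indexing

The *depth* of a token is the position of the first entry in its frame's list that uses it, or $\infty$ if there is none. An allocation *touches* the token if it reads at least that far. With fan-in $s$,

$$\text{at most } sj \text{ tokens of a frame have depth at most } j.\tag{3}$$

Given vectors $p_1,\dots,p_q$ in a Euclidean space and an integer $m\ge1$, we define a *grid video* in the orthogonal sum of $m$ copies of that space. It has one frame for each $a\in[q]^m$. Token $t$ of frame $a$ is the vector $p_{a_t}$, placed in copy $t$.

A *line in direction $t$* consists of the $q$ frames that agree outside coordinate $t$. These frames share $m-1$ *background* tokens. Their remaining *hidden* tokens form one copy of $p_1,\dots,p_q$, orthogonal to the background.

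**Lemma 2 (Hidden tokens are expensive).** *For every index with fan-in $s$ and every $0<\theta\le1$, there is a line on which the cheapest allocation that touches at least $\theta q$ hidden tokens has expected cost at least $\max\{\theta q,\ \theta^2qm/(4s)\}$.*

*Proof.* The first bound holds because the hidden tokens lie in different frames.

For the second, let $j=\theta m/(2s)$, and let $Z$ count the hidden tokens of a line that have depth at most $j$. A uniformly random frame on a uniformly random line gives a uniform pair $(a,t)$. By (3), the average of $\mathbb EZ$ over lines is at most $qsj/m=\theta q/2$. Choose a line with $\mathbb EZ\le\theta q/2$. Touching $\theta q$ hidden tokens costs at least $j(\theta q-Z)$, and the expectation of this quantity is at least $j\theta q/2$. ∎

We now hide the simplex-type hard instance of column selection [7] in a grid video.

**Proof of the lower bound in Theorem 1.**

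*Construction.* Let $m=\lceil k/2\rceil$, $g=k-m+1$, and $n=\lfloor1/\varepsilon\rfloor+1\ge2$. Take the grid video of the $q=gn$ vectors

$$p_{u,v}=e_u+e_{u,v},\qquad u\in[g],\ v\in[n].$$

A query retrieves one line, with unit relevances.

*Objective.* The matrix $A$ is block diagonal. Each background token contributes the eigenvalue $2q$. Each group $u$ contributes $n+1$ once and $1$ with multiplicity $n-1$. Since $k=(m-1)+g$, we have $\mathrm{OPT}=g(n-1)$.

Suppose that an allocation touches $c_u$ hidden tokens of group $u$. Its span lies in the span $U'$ of the background and the touched hidden tokens. By Ky Fan's principle, $L^{(k)}(U')$ equals $\operatorname{tr}A$ minus the sum of the $k$ largest eigenvalues of the compression of $A$ to $U'$, padded with zeros.

Consider a group with $c\ge1$ touched tokens. Their differences are eigenvectors with eigenvalue $1$. Their sum is orthogonal to these differences and gives the remaining eigenvalue,

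$$\varphi(c)=\frac{c(c+1)^2+(n-c)c^2}{c(c+1)}=n+1-\frac{n-c}{c+1}\ \ge\ 1 .$$

The last expression also defines $\varphi(0)=1$. The $k$ largest eigenvalues thus sum to at most $2q(m-1)+\sum_u\varphi(c_u)$. Writing $\bar c$ for the mean of the $c_u$, convexity gives

$$L^{(k)}(U(\mathbf b))-\mathrm{OPT}\ \ge\ \sum_u\frac{n-c_u}{c_u+1}\ \ge\ g\,\frac{n-\bar c}{\bar c+1}.$$

*Correctness.* Meeting the target requires the left side to be at most $\varepsilon g(n-1)\le g$. Hence $\bar c\ge(n-1)/2\ge n/4$, so at least $q/4$ hidden tokens must be touched. Apply Lemma 2 with $\theta=1/4$, $q\ge k/(2\varepsilon)$, and $m\ge k/2$. The expected cost for some query is at least

$$\max\Big\{\frac{k}{8\varepsilon},\ \frac{k^2}{256\,s\,\varepsilon}\Big\}\ \ge\ \frac1{512}\cdot\frac k\varepsilon\Big\lceil\frac ks\Big\rceil .\qquad∎$$

**Proof of Theorem 3.** A matching is *induced* if no other edge of the graph joins two of its vertices.

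*Construction.* Take a graph with $N$ vertices and average degree $\bar d$ whose edges are partitioned into at most $k$ induced matchings, which we call colors. Each vertex $a$ is a frame, with one token $e_c$ for each color $c$ that appears at $a$. Each vertex $v$ also defines a query, which retrieves the neighbors of $v$. The video has rank at most $k$, so $\mathrm{OPT}=0$ and the allocation must reach zero loss.

*Correctness.* Let the edge $va$ have color $c$. No other neighbor $a'$ of $v$ has the token $e_c$. Otherwise, the edge $va'$ would join two vertices of matching $c$ without belonging to it. Query $v$ must therefore touch $e_c$ in frame $a$.

As $v$ ranges over the $d_a$ neighbors of $a$, the token $e_c$ ranges over all tokens of frame $a$. By (3), their depths sum to at least $d_a^2/(2s)$. The average cost over the $N$ queries is therefore at least

$$\frac1N\sum_a\frac{d_a^2}{2s}\ \ge\ \frac{\bar d^{\,2}}{2s}.$$

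This holds for every realization of the index, so some query has at least this expected cost.

For (a), use the hypercube of dimension $m=\lfloor k/2\rfloor$. Color an edge by its direction and by the parity of its other coordinates. This gives at most $2m\le k$ induced matchings, and $\bar d=m$.

For (b), Alon, Moitra, and Sudakov [21] construct, for infinitely many $N$, a graph with $(1-o(1))\binom N2$ edges that are partitioned into induced matchings of size $N^{1-o(1)}$. It has $k=N^{1+o(1)}$ colors and $\bar d=(1-o(1))N$, and the video has $n=N\bar d$ tokens. The upper bound is the bound $4k$ of Proposition 1. ∎

**Proof of Proposition 2.** Let $m=\lfloor\sqrt{k/2}\rfloor$ and $q=m^2$. Take orthogonal $m$-dimensional spaces $H_{t,c}$ for $t\in[m]$ and $c\in[q]$. Token $t$ of frame $a\in[q]^m$ is a generic vector of $H_{t,a_t}$, so any $m$ tokens in one space are independent. The frames of a line have rank at most $m(m-1)+q\le k$. A query that retrieves the line therefore requires zero loss.

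For each frame $a$ on a line in direction $t$, the allocator must read either token $t$ of that frame or at least $m$ other tokens of $H_{t,a_t}$. Those other tokens lie in frames off the line, and they are distinct for distinct $a$. The cost is thus at least the sum, over the line, of the depth of token $t$ truncated at $m$. By (3), this sum averages at least $qm/2=\Omega(k^{3/2})$ over all lines. ∎

### A.2 Derivation of the Probe Inequality

**Proof of Lemma 1.** Fix a frame $i$. If $\mu_j$ are the nonzero eigenvalues of $A_i$, then

$$\sigma=\sum_j\frac{\mu_j}{\mu_j+\lambda_i}\le k+1,$$

because the terms after the first $k$ sum to at most $1$.

We have $\mathbb Ezz^\top=A_i$, and hence $\mathbb Eyy^\top=A_i$. Moreover, $x_jx_j^\top\preceq\ell_j(A_i+\lambda_iI)$, so $zz^\top\preceq\sigma(A_i+\lambda_iI)$. Since $G\preceq I$,

$$z^\top Gz\le\sigma\,\big\|G^{1/2}(A_i+\lambda_iI)G^{1/2}\big\|\le(k+1)\big(\operatorname{tr}(A_iG)+\lambda_i\big).$$

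Write $P=y^\top My$ and $Q=y^\top Gy$. Expanding the product and using the independent signs gives

$$\mathbb E[PQ]=\frac1k\,\mathbb E\big[(z^\top Mz)(z^\top Gz)\big]+\frac{k-1}{k}\Big(\operatorname{tr}(A_iM)\operatorname{tr}(A_iG)+2\operatorname{tr}(A_iMA_iG)\Big).$$

For positive semidefinite matrices, $\operatorname{tr}(A_iMA_iG)\le\operatorname{tr}(A_iM)\operatorname{tr}(A_iG)$. Therefore

$$\mathbb E[PQ]\le\operatorname{tr}(A_iM)\big(4\operatorname{tr}(A_iG)+2\lambda_i\big).\tag{4}$$

The kernel condition ensures that $P=0$ whenever $Q=0$. Cauchy–Schwarz then gives $(\mathbb EP)^2\le\mathbb E[P/Q]\,\mathbb E[PQ]$. Combining this with (4) and $\mathbb EP=\operatorname{tr}(A_iM)$ yields

$$\tilde r_i\,\mathbb E[P/Q\mid i]\ \ge\ r_i\operatorname{tr}(A_iM).$$

On every subspace of dimension at most $k$, frame $i$ has unweighted loss at least $\lambda_i$. Hence $\sum_ir_i\lambda_i\le\mathrm{OPT}$, and so $\sum_i\tilde r_i\le4\operatorname{tr}(AG)+2\,\mathrm{OPT}$. Summing the last display over $i$ and dividing by $\sum_i\tilde r_i$ proves the lemma.

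For the random-sign index, let $F=X_i^\top MX_i$ and $F'=X_i^\top GX_i$. Then

$$\mathbb E[PQ]=\operatorname{tr}F\operatorname{tr}F'+2\sum_{j\ne l}F_{jl}F'_{jl}\le3\operatorname{tr}F\operatorname{tr}F' .$$

So (4) holds for every $k$, and the rest of the proof is unchanged. ∎

### A.3 Convergence of Adaptive Water-Filling

The analysis has two phases. In the first, the water level rises until the loss is at most $2\,\mathrm{OPT}$. In the second, the excess loss decays inversely with the number of probes. The next probe of every frame is independent of the past, so Lemma 1 applies conditionally at each step. The next two lemmas assume $\mathrm{OPT}>0$.

**Lemma 3 (Raising the water level).** *The expected number of iterations with $\alpha>0$ is at most $40k$.*

*Proof.* Let $\alpha_0=k/\mathrm{OPT}$. By interlacing, the eigenvalues $\rho_j$ can only decrease as $U$ grows. In particular, $\sum_{j>k}\rho_j\le\mathrm{OPT}$. Hence $\Phi(U,\alpha_0)\le k/\alpha_0+\mathrm{OPT}=2\,\mathrm{OPT}$, and the algorithm always has $\alpha\le\alpha_0$.

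Consider an iteration with $\alpha>0$, so that $\Phi(U,\alpha)=2\,\mathrm{OPT}<L(U)$. Let $G=G(U,\alpha)$. The eigenvalues of $G^{1/2}AG^{1/2}$ are $\nu_j=\rho_j/(1+\alpha\rho_j)$. Put

$$S=\sum_j\nu_j^2=\operatorname{tr}(AGAG)>0 .$$

*Effect of one probe.* The matrix $G$ is the unique one that vanishes on $U$ and satisfies $G(I+\alpha A)w=w$ for all $w\in U^\perp$. Let $U'=U+\operatorname{span}(y)$. If $y\notin U$, checking these two conditions for $U'$ shows that

$$G(U',\alpha)=G-\frac{Gyy^\top G}{y^\top Gy}.$$

In all cases,

$$\Phi(U',\alpha)=2\,\mathrm{OPT}-\Delta,\qquad \Delta=\frac{y^\top GAGy}{y^\top Gy}\le\nu_1 .$$

*Change of level.* Let $\eta=\Delta/(2S)$, so that $\eta\nu_1\le\nu_1^2/(2S)\le1/2$. Let $\nu_j'\le\nu_j$ be the terms of $\Phi(U',\alpha)$. For $\eta'=\min\{\eta,\alpha\}$,

$$\Phi(U',\alpha-\eta')=\sum_j\frac{\nu'_j}{1-\eta'\nu'_j}\le\sum_j\big(\nu'_j+2\eta\,\nu_j^2\big)=2\,\mathrm{OPT}.$$

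The next value of $\alpha$ is therefore at most $\max\{\alpha-\eta,0\}$. Lemma 1 with $M=GAG$ gives $\mathbb E\Delta\ge S/(10\,\mathrm{OPT})$, and so $\mathbb E\eta\ge1/(20\,\mathrm{OPT})$.

*Counting iterations.* Since $2\,\mathrm{OPT}<L(U)\le k\rho_1+\mathrm{OPT}$, we have $1/\rho_1<\alpha_0$. Thus

$$\eta\le\frac1{2\nu_1}=\frac{\alpha+1/\rho_1}{2}\le\alpha_0 .$$

Every iteration of this phase except the last lowers $\alpha$ by at least $\eta$, and the last has $\eta\le\alpha_0$. The values of $\eta$ thus sum to at most $2\alpha_0$ on every sample path. Taking expectations bounds the expected number of iterations by $2\alpha_0\cdot20\,\mathrm{OPT}=40k$. ∎

**Lemma 4 (Reducing the excess loss).** *Once $\alpha=0$, the algorithm stops after at most $42k/\varepsilon$ further iterations in expectation.*

*Proof.* From this point on, $G=\Pi$ and $L(U)\le2\,\mathrm{OPT}$. Let $Z$ be the projector onto $k$ leading eigenvectors of $A$. Put $A_{[k]}=AZ$ and $D(U)=\operatorname{tr}(\Pi A_{[k]})$.

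The matrix $Y=(I-\Pi)A^{1/2}Z$ has rank at most $k$, and its range lies in $U$. Hence

$$L^{(k)}(U)\le\|A^{1/2}-Y\|_F^2=\|A^{1/2}(I-Z)\|_F^2+\|\Pi A^{1/2}Z\|_F^2=\mathrm{OPT}+D(U).$$

It therefore suffices to reach $D\le\varepsilon\,\mathrm{OPT}$. For the analysis, let the sampling continue as long as $D>0$.

Put $M=\Pi A_{[k]}\Pi$. A probe $y$ lowers $D$ by $y^\top My/y^\top\Pi y$. Since $M$ has rank at most $k$ and trace $D$,

$$\operatorname{tr}(AM)\ge\operatorname{tr}(A_{[k]}M)=\operatorname{tr}(M^2)\ge D^2/k .$$

Let $\bar D_j$ be the expectation of $D$ after $j$ further probes. Lemma 1 and Jensen's inequality give

$$\bar D_{j+1}\le\bar D_j-\frac{\bar D_j^2}{10k\,\mathrm{OPT}} .$$

As long as $\bar D_j>0$, its reciprocal grows by at least $1/(10k\,\mathrm{OPT})$ per step. Thus $\bar D_j\le10k\,\mathrm{OPT}/j$.

By Markov's inequality, a block of $\lceil20k/\varepsilon\rceil\le21k/\varepsilon$ probes reaches the target with probability at least $1/2$, from any state of this phase. The expected number of blocks is at most two. ∎

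**Proof of Proposition 1.** If $\mathrm{OPT}>0$, add the bounds of Lemmas 3 and 4.

If $\mathrm{OPT}=0$, every probe read lies in the range of $A$, which has dimension at most $k$. Until $U$ equals this range, Lemma 1 with $M=G=\Pi$ shows that each probe enlarges $U$ with probability at least $1/4$. ∎

### A.4 Cost of a Conversation

**Proof of Theorem 2.**

*Upper bound.* Identify $V$ with a matrix whose columns are an orthonormal basis of it. Let $\beta=2\kappa/\varepsilon$, and define

$$\Psi(U)=\ln\det(I+\beta V^\top\Pi V),\qquad M=\beta\,\Pi V(I+\beta V^\top\Pi V)^{-1}V^\top\Pi .$$

The potential $\Psi$ is nonnegative and is initially at most $k\ln(1+\beta)$. A probe $y$ replaces $\Pi$ by $\Pi-\Pi yy^\top\Pi/y^\top\Pi y$. By the matrix determinant lemma, it lowers $\Psi$ by

$$-\ln\Big(1-\frac{y^\top My}{y^\top\Pi y}\Big)\ \ge\ \frac{y^\top My}{y^\top\Pi y}.$$

For any vector $x$, solving the ridge regression below and then substituting $c=V^\top x$ gives

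$$x^\top(\Pi-M)x=\min_c\Big\{\|\Pi x-\Pi Vc\|^2+\frac{\|c\|^2}\beta\Big\}\le\|\Pi_Vx\|^2+\frac{\|x\|^2}\beta .$$

Sum this inequality over the tokens, weighted by the relevances of turn $t$. A probe is read only when $L_t(U)>(1+\varepsilon)\delta_t$, and in that case

$$\operatorname{tr}(A^{(t)}M)\ \ge\ L_t(U)-\Big(1+\frac\varepsilon2\Big)\delta_t\ \ge\ \frac\varepsilon4L_t(U).$$

The optimum of turn $t$ is at most $\delta_t<L_t(U)$, so the denominator in Lemma 1 is at most $6L_t(U)$. Each probe therefore lowers $\Psi$ by at least $\varepsilon/24$ in conditional expectation. The expected number of probes over the whole conversation is at most $(24k/\varepsilon)\ln(1+\beta)$.

*Lower bound.* Let $m=\lceil k/2\rceil$, $g=k-m+1$, and $w_j=2\varepsilon(1+2\varepsilon)^{j-1}$. Let $n$ be the largest integer with $w_n\le\kappa/k-1$. Then $w_{n+1}>\kappa/(2k)$, and $\kappa\ge16k^2$ gives

$$n\ \ge\ \frac1{2\varepsilon}\ln\frac{\kappa}{4k\varepsilon}\ \ge\ \frac1{4\varepsilon}\ln\frac\kappa\varepsilon .$$

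Take the grid video of the vectors $p_{u,j}=\sqrt{w_j}\,e_u+e_{u,j}$, for $u\in[g]$ and $j\in[n]$. A conversation retrieves the frames of one line, one per turn and in order of increasing $j$, with unit relevance and $\delta_t=1$.

Each frame has squared Frobenius norm at most $\kappa$. The background, together with the vectors $e_u$ in the hidden copy, spans a $k$-dimensional space with loss $1$ at every turn. The conversation is therefore $(k,\kappa)$-feasible.

The Gram determinant of $p_{u,1},\dots,p_{u,j}$ is $1+w_1+\dots+w_j=(1+2\varepsilon)^j$. Each hidden token thus has squared distance $1+2\varepsilon$ from the span of the background and all earlier hidden tokens. This exceeds the allowed loss $1+\varepsilon$, so every hidden token must be touched. Lemma 2 with $\theta=1$ gives a conversation with expected cost at least

$$gn\max\Big\{1,\frac m{4s}\Big\}=\Omega\Big(\frac k\varepsilon\Big\lceil\frac ks\Big\rceil\ln\frac\kappa\varepsilon\Big).\qquad∎$$

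### A.5 Suboptimality of Deterministic Indexes

The idea is a counting argument. A frame with $m$ tokens has more degrees of freedom than its first $m-1$ entries. Many frames must therefore begin with nearly the same entries, although they differ in the remaining direction. A small private perturbation of each frame prevents the allocator from amplifying the differences between those entries.

**Proof of Theorem 4.** Let $m=\lceil k/2\rceil$, $q=k-m+1$, and $n=k+m$, so that $mq\ge k^2/4$. Let $h\to0$ with $1/h$ an integer. In the lower bound, implicit constants depend only on $k$.

*Construction.* There is one frame $X_T$ for each matrix $T\in\{h,2h,\dots,1\}^{n\times m}$. For $c\in\mathbb R^m$, the vector $X_Tc$ has component $Tc$ in a shared copy of $\mathbb R^n$ and component $hc$ in a copy of $\mathbb R^m$ private to $T$.

*Frames with similar prefixes.* Fix a deterministic index. The coefficient vectors of the first $m-1$ entries of frame $T$ are orthogonal to some unit vector $w_T$.

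Cover the unit sphere by $O(h^{-m})$ balls of radius $h$ centered on the sphere. For one center $w$, there are $\Omega(h^{m-nm})$ frames with $\|w_T-w\|\le h$. The matrices $T(I-ww^\top)$ lie in a bounded part of the space $\{T_0:T_0w=0\}$, which has dimension $n(m-1)$. A second covering gives such a matrix $T_0$ and a set $\mathcal T$ of $\Omega(h^{m-n})=\Omega(h^{-k})$ frames with

$$\|w_T-w\|\le h,\qquad\|T-T_0-p_Tw^\top\|_F\le h,\qquad\text{where }p_T=Tw.\tag{5}$$

By (5), a ball of radius $h$ contains $p_T$ for only $O(1)$ members of $\mathcal T$. Let $\Lambda=h^{-1/(2n)}$. Within a bounded region, the $\Lambda h$-neighborhood of a subspace of dimension at most $k-1$ can be covered by $O(h^{1-k}\Lambda^n)=O(h^{1/2-k})$ such balls. For small $h$, every such subspace is therefore at distance more than $\Lambda h$ from some $p_T$ with $T\in\mathcal T$.

*The query.* Let $K$ be the range of $T_0$, which has dimension at most $m-1$. Choose $T_1,\dots,T_q\in\mathcal T$ to maximize the volume spanned by the projections of the vectors $p_i=p_{T_i}$ onto $K^\perp$. Since $(m-1)+(q-1)=k-1$, the previous paragraph shows that this volume is positive. It also shows that each $p_j$ is at distance more than $\Lambda h$ from $K+\operatorname{span}\{p_i:i\ne j\}$, because otherwise replacing $T_j$ would increase the volume.

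The query retrieves these $q$ frames with unit relevances. By (5), the space $K+\operatorname{span}\{p_1,\dots,p_q\}$ has loss $O(h^2)$. Its dimension is at most $k$, so $\mathrm{OPT}=O(h^2)$.

*Correctness.* Suppose that an allocation reads fewer than $m$ entries of frame $T_j$. Choose a unit vector $f\in\mathbb R^n$ that is orthogonal to $K$ and to all $p_i$ with $i\ne j$, and that satisfies $\langle f,p_j\rangle>\Lambda h$. Put $v_j=\langle f,p_j\rangle w_{T_j}$, and put $v_i=0$ for $i\neq j$. By (5), $T_i^\top f=v_i+O(h)$ for every $i$.

Define a vector $\gamma$ with shared component $f$ and with component $(v_i-T_i^\top f)/h$ in the private space of each $T_i$. Then

$$\|\gamma\|=O(1),\qquad X_{T_i}^\top\gamma=v_i\quad\text{for all }i.$$

The entries read from $T_j$ have coefficient vectors orthogonal to $w_{T_j}$, so $\gamma$ is orthogonal to everything read. Hence

$$L(U(\mathbf b))\ \ge\ \frac{\gamma^\top A\gamma}{\|\gamma\|^2}=\frac{\langle f,p_j\rangle^2}{\|\gamma\|^2}=\Omega(\Lambda^2h^2).$$

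This exceeds $C\cdot\mathrm{OPT}$ once $h$ is small enough in terms of $k$ and $C$. Each of the $q$ frames must therefore supply at least $m$ entries.

*Upper bound.* By [22], every frame has $O(k)$ reweighted tokens with the following property. On every subspace of dimension at most $k$, their loss plus a fixed nonnegative constant is within a factor $1\pm1/10$ of the loss of the frame. Rank these tokens first.

For a given query, apply Proposition 1 with $\varepsilon=1$ to the reweighted frames. It shows that the selected tokens of at most $82k$ retrieved frames span a subspace of dimension at most $k$ that is optimal for the reweighted video within a factor $2$. Reading all selected tokens of these frames costs $O(k^2)$. The resulting loss on the original video is at most $2\cdot\frac{1.1}{0.9}\,\mathrm{OPT}\le3\,\mathrm{OPT}$. ∎
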